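# Saturation of the compound Poisson approximation in Lévy density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The compound Poisson approximation estimates the Lévy density of a pure jump Lévy process, sampled with step $\Delta$, by treating the increments larger than a threshold $\varepsilon$ as jumps. We determine the best order of accuracy that this method can have. For every such process with infinite activity, the $L_p$ risk of the wavelet estimator (with smooth wavelets, small $\varepsilon$ and large resolution) is at least of order $\Delta^2$, whatever the sample size. It is at least of order $\Delta$ unless the process is attracted, in small time, to the Cauchy law or to a totally skewed stable law of index $1/2$ or $3/2$. A similar dichotomy holds for Richardson corrections of every order. We list all infinite activity pure jump processes for which the bias term of order $\Delta$ vanishes everywhere off the origin. For the intensity of the large jumps, averaged over thresholds, the best order is $\Delta^4$, and it is attained by the Cauchy process with drift $1/\sqrt3$. Finally, on a bounded estimation set, we construct processes with approximation error of arbitrarily high order, when either the threshold is fixed in advance or the activity is finite.

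**Keywords.** Density estimation, Lower bounds, Pure jump Lévy processes, Small time expansions.

**AMS Classification.** 60E07, 60G51, 60G52, 62G07.

## 1 Introduction

The jumps of a Lévy process $X$ are described by its Lévy density $f$, but they are not visible in a discrete sample. At high frequency, a common remedy is to use the large increments in their place. This is the principle behind the projection estimators of [9], the counting estimator of [14], and the procedure of Duval and Mariucci [6, 7], which allows infinite variation, $L_p$ losses and estimation sets that approach the origin.

The substitution creates a bias that depends on the sampling step and does not decrease with the sample size. More precisely, let $\lambda_\varepsilon$ be the intensity of the jumps larger than $\varepsilon$ in absolute value. The examples of [6] show that $\Delta^{-1}\mathbb P(|X_\Delta|>\varepsilon)-\lambda_\varepsilon$ is $O(\Delta)$ for the Gamma and inverse Gaussian processes, but $O(\Delta^2)$ for the Cauchy process. The order $\Delta$ is established for large classes of processes in [8]. It is also shown there to be attained in the worst case, with the remark that particular processes may do better.

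A worst case example does not tell us which processes do better, or by how much. In this paper we answer these questions with lower bounds that hold for each pure jump process with infinite activity. No regularity, symmetry or power-type behavior of $f$ is assumed.

- The risk of the density estimator of [6], with smooth wavelets, small threshold and large resolution, is at least of order $\Delta^2$. It is at least of order $\Delta$ unless $t^{-1/\alpha}X_t$ converges, as $t\to0$, to one of five stable laws (up to scale), with $\alpha\in\{1/2,1,3/2\}$. After a correction of order $K$, the two bounds become $\Delta^{K+1}$ and $\Delta^K$, again with finitely many exceptional limits (Theorem 2).
- Apart from the $1/2$-stable and Cauchy processes, the term of order $\Delta$ vanishes everywhere off the origin only for two explicit families (Theorem 3).
- The estimator of $\lambda_\varepsilon$ can also profit from cancellations between the two tails. Its bias, averaged over $\varepsilon$, can be of order $\Delta^4$, and never of higher order (Theorem 1).
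- Under scaling assumptions, the bounds for the density extend to $\varepsilon\to0$ with the sharp dependence on $\varepsilon$ (Theorem 4 and Proposition 2).
- On a bounded estimation set, the approximation error can be of any order if $\varepsilon$ is fixed before the process is chosen, or if the activity is finite (Theorem 5).

These results concern the compound Poisson method and its linear corrections. They are not minimax bounds over all estimators.

Section 2 introduces the estimators. Section 3 contains the lower bounds and the classification, and Section 4 studies the role of the threshold. The main proofs are in Section 5, and those of the auxiliary results are in the Appendix.

## 2 Notations and preliminaries

Throughout, $X$ has Lévy triplet $(\gamma,0,\nu)$ with $\nu(dx)=f(x)dx$. The drift $\gamma$ is arbitrary, so the processes of [6] are included. We write $P_t$ for the law of $X_t$, and $\mathbb E[e^{iuX_t}]=e^{t\psi(u)}$, where
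$$\psi(u)=i\gamma u+\int\big(e^{iux}-1-iux\mathbb 1_{|x|\le1}\big)\nu(dx).\tag{1}$$
We shall use two elementary facts:
$$\psi(u)=o(u^2)\text{ as }|u|\to\infty,\qquad \operatorname{Re}\psi\text{ is unbounded if }\nu(\mathbb R)=\infty.\tag{2}$$
The first follows from dominated convergence, and the second from Fatou's lemma after averaging $\operatorname{Re}\psi$ over $[0,U]$.

Fix $\overline A\in[1,\infty]$. For $0\le\varepsilon<1$ let $A(\varepsilon)=\{\varepsilon<|x|<\overline A\}$. For $\varepsilon>0$ set
$$\lambda_\varepsilon=\nu(|x|>\varepsilon),\quad F_\Delta(\varepsilon)=\mathbb P(|X_\Delta|>\varepsilon),\quad \sigma^2(\varepsilon)=\int_{|x|\le\varepsilon}x^2\nu(dx),\quad b(\varepsilon)=\gamma-\int_{\varepsilon<|x|\le1}x\,\nu(dx).$$
We denote by $\|\cdot\|_{L_{p,\varepsilon}}$ the $L_p$ norm on $A(\varepsilon)$, $1\le p<\infty$, and by $\|\cdot\|_{TV,\varepsilon}$ the total variation norm on $A(\varepsilon)$. The risk is $\ell_{p,\varepsilon}(\widehat f,f)=(\mathbb E\|\widehat f-f\|_{L_{p,\varepsilon}}^p)^{1/p}$.

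**Small time expansion.** Let $\mathcal L$ be the generator of $X$ and $|\psi|_*=\sup_{|u|\le1}|\psi(u)|$. Since $|\gamma|+\int(x^2\wedge1)\nu(dx)\le C|\psi|_*$, we have
$$|\psi(u)|\le C|\psi|_*(1+u^2),\qquad \|\mathcal Lg\|_{C^r}\le C|\psi|_*\|g\|_{C^{r+2}}.\tag{3}$$
Iterating Dynkin's formula (see [10, (1.6)]) gives, for $g\in C_b^{2N+2}$,
$$\Big|\mathbb E[g(x+X_t)]-\sum_{k=0}^N\frac{t^k}{k!}\mathcal L^kg(x)\Big|\le t^{N+1}\|\mathcal L^{N+1}g\|_\infty.\tag{4}$$
Define the tempered distribution $G_k$ by $\langle G_k,g\rangle=\mathcal L^kg(0)$. Off the origin, $G_1=\nu$. The Fourier transform of $G_k$ is $\psi^k$: for every Schwartz function $w$,
$$g(x)=\int e^{iux}w(u)du\quad\Longrightarrow\quad\langle G_k,g\rangle=\int\psi(u)^kw(u)du.\tag{5}$$

**Stable laws.** Let $c,\alpha>0$ and $|\theta|\le\pi/2$. The function $-c|u|^\alpha e^{-i\theta\operatorname{sgn}u}$ is the exponent of a Lévy process if and only if
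$$|\theta|\le\tfrac\pi2\min(\alpha,2-\alpha),\tag{6}$$
see [17, Section 14]. If moreover $\alpha<2$ and $|\theta|<\pi/2$, we say that the process and its marginals are of type $S(\alpha,\theta)$.

We call $X$ *tangent to* $S(\alpha,\theta)$ if $t^{-1/\alpha}X_t$ converges in distribution, as $t\to0$, to a law of this type. This is equivalent to $\psi(u)\sim-cu^\alpha e^{-i\theta}$ as $u\to+\infty$. It implies that $\varepsilon^\alpha\lambda_\varepsilon$ has a finite positive limit as $\varepsilon\to0$ [17, Lemma 7.7 and Theorem 8.7].

For $k\ge2$ define the finite set
$$\mathcal E_k=\Big\{\Big(\frac{j+l}{k},\frac{\pi(j-l)}{2k}\Big):\ j,l\in\{0,\dots,k\},\ (j,l)\notin\{0,k\}^2\Big\}.$$
The corresponding exponents are $-c(-iu)^{j/k}(iu)^{l/k}$, with principal branches, and their $k$-th powers are polynomials. In particular,
$$\mathcal E_2=\{(\tfrac12,\pm\tfrac\pi4),\ (1,0),\ (\tfrac32,\pm\tfrac\pi4)\}.$$

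**The estimators.** We observe $X_\Delta,\dots,X_{n\Delta}$. Let $\widehat P_j$ be the empirical distribution of the $\lfloor n/j\rfloor$ consecutive increments of length $j\Delta$. The intensity estimator of [6] is $\widehat\lambda_{n,\varepsilon}=\Delta^{-1}\widehat P_1(|x|>\varepsilon)$. For $1\le K\le n$, put
$$\widehat\nu^K=\frac1\Delta\sum_{j=1}^Kc_j\widehat P_j,\qquad \nu_\Delta^K=\mathbb E[\widehat\nu^K]=\frac1\Delta\sum_{j=1}^Kc_jP_{j\Delta},\qquad c_j=\frac{(-1)^{j+1}}j\binom Kj.$$

Let $\Phi$ be a compactly supported orthonormal scaling function. **We assume throughout that $\Phi$ is of class $C^{2K+6}$.** Let $(\Phi_{Jm})_{m\in\Lambda_J}$ be the associated system on $A(\varepsilon)$. It contains the *interior* functions $2^{J/2}\Phi(2^J\cdot-m)$, those supported in $A(\varepsilon)$ at distance at least $C_\Phi2^{-J}$ from its boundary. For the lower bounds, the remaining elements only need to be orthogonal to the interior ones. Define
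$$\widehat f^K_{n,\varepsilon}=\sum_{m\in\Lambda_J}\Big(\int_{|x|>\varepsilon}\Phi_{Jm}\,d\widehat\nu^K\Big)\Phi_{Jm}.$$
For $K=1$ this is the estimator $\widehat\lambda_{n,\varepsilon}\widehat h_{n,\varepsilon}$ of [6].

Off the origin, $\Delta\nu^K_\Delta$ equals the truncated logarithmic series $\sum_{k\le K}(-1)^{k+1}(P_\Delta-\delta_0)^{\star k}/k$. Hence $K\ge2$ is an analogue of the corrections of [3, 5] for compound Poisson processes. The same Richardson weights appear in [18] for diffusions.

## 3 Main results

### 3.1 Strategy for the lower bounds

We test the error against a smooth function, for which an expansion is available however rough $f$ is. Write $B_\Delta(g)=\int g\,d(\nu_\Delta^K-\nu)$.

**Lemma 1.** *If $g\in C_c^{2K+6}(\mathbb R\setminus\{0\})$, then*
$$B_\Delta(g)=(-1)^{K+1}\Big(\frac{\Delta^K}{K+1}\langle G_{K+1},g\rangle+\frac{K\Delta^{K+1}}{2(K+2)}\langle G_{K+2},g\rangle\Big)+r,$$
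*where $|r|\le C_K|\psi|_*^{K+3}\|g\|_{C^{2K+6}}\Delta^{K+2}$.*

For $h>0$, let $g_h$ be the orthogonal projection of $g$ on the closed span of the functions $\Phi(\cdot/h-m)$, $m\in\mathbb Z$.

**Lemma 2.** *Let $g\in C_c^\infty(\mathbb R)$. Then $g_h$ is supported within distance $Ch$ of the support of $g$, and $g_h\to g$ in $C^{2K+6}$ as $h\to0$. If $h=2^{-J}$ and $g$ is supported in $A(\varepsilon)$ at distance at least $Ch$ from its boundary, then*
$$\int_{A(\varepsilon)}(\widehat f^K_{n,\varepsilon}-f)\,g_h\,dx=\int g_h\,d(\widehat\nu^K-\nu),\qquad \ell_{p,\varepsilon}(\widehat f^K_{n,\varepsilon},f)\ge\frac{|B_\Delta(g_h)|}{\|g_h\|_{p'}}.\tag{7}$$
*Here $1/p+1/p'=1$, and $C$ depends only on $\Phi$.*

The problem is therefore to understand when $G_k$ can vanish near the origin. The distribution $G_k$ depends there on the whole of $\nu$, because large jumps of opposite signs can cancel. The next lemma shows that this effect is of lower order at high frequencies.

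**Lemma 3.** *Let $k\ge2$ and $a>0$. If $G_k$ vanishes on $\{0<|x|<a\}$, there is a real polynomial $Q_k$ such that, uniformly in $u\in\mathbb R$,*
$$\psi(u)^k=Q_k(iu)+O\big((1+|\psi(u)|)^{k-1}\big).\tag{8}$$
*If the even part of $G_k$ vanishes on this set, there is an even real polynomial $R_k$ such that*
$$\operatorname{Re}\big(\psi(u)^k\big)=R_k(u)+O\big((1+|\psi(u)|)^{k-1}\big).\tag{9}$$

It leads to the following rigidity property of small time expansions.

**Proposition 1.** *Let $\nu(\mathbb R)=\infty$, $k\ge2$ and $a\in(0,\infty]$. If $G_k$ vanishes on $\{0<|x|<a\}$, then*

1. *$G_{k+1}$ does not vanish identically on this set;*
2. *$X$ is tangent to $S(\alpha,\theta)$ for some $(\alpha,\theta)\in\mathcal E_k$.*

### 3.2 Lower bounds for $\widehat\lambda_{n,\varepsilon}$

**Theorem 1.** *Let $\nu(\mathbb R)=\infty$ and $a\in(0,1]$. There exist $c,\Delta_0>0$ and $\varepsilon_0\in(0,a)$, depending on $X$ and $a$, such that for all $n\ge1$ and $\Delta\le\Delta_0$,*
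$$\int_{\varepsilon_0}^a\mathbb E|\widehat\lambda_{n,\varepsilon}-\lambda_\varepsilon|\,d\varepsilon\ \ge\ \int_{\varepsilon_0}^a\Big|\frac{F_\Delta(\varepsilon)}\Delta-\lambda_\varepsilon\Big|d\varepsilon\ \ge\ c\,\Delta^\kappa,$$
*where*
$$\kappa=\begin{cases}4&\text{if }X\text{ is tangent to }S(1,\pm\pi/6),\\ 3&\text{if }X\text{ is tangent to }S(2/3,\pm\pi/4)\text{ or }S(4/3,\pm\pi/4),\\ 2&\text{otherwise.}\end{cases}$$

#### 3.2.1 Examples

All three exponents are attained. For a process of type $S(\alpha,\theta)$, the classical expansion of stable tails [20, Sections 2.4 and 2.5] reads
$$F_\Delta(\varepsilon)\sim\frac2\pi\sum_{k\ge1}\frac{(-1)^{k-1}\Gamma(k\alpha)}{k!}\sin\Big(\frac{k\pi\alpha}2\Big)\cos(k\theta)\Big(\frac{c\Delta}{\varepsilon^\alpha}\Big)^k,\qquad \Delta\varepsilon^{-\alpha}\to0.$$

**Cauchy process.** The term $k=2$ vanishes. This gives the order $\Delta^2$ found in [6].

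**Indices $2/3$ and $4/3$.** For $\theta=\pm\pi/4$, the terms $k=2,3$ vanish and the term $k=4$ does not. The bias is of exact order $\lambda_\varepsilon(\lambda_\varepsilon\Delta)^3$. An example in the class of [6] is the driftless finite variation process with
$$f(x)=|x|^{-5/3}\big(\mathbb 1_{x<0}+(2+\sqrt3)\mathbb 1_{x>0}\big).$$

**Cauchy process with drift.** The exponent $\psi(u)=-|u|+iu/\sqrt3$ is of type $S(1,\pi/6)$. Here $\lambda_\varepsilon=2/(\pi\varepsilon)$ and, as $\Delta/\varepsilon\to0$,
$$F_\Delta(\varepsilon)=\frac1\pi\arctan\frac{2\Delta\varepsilon}{\varepsilon^2-\frac43\Delta^2},\qquad \frac{F_\Delta(\varepsilon)}\Delta-\lambda_\varepsilon\sim-\frac{32}{45\pi}\frac{\Delta^4}{\varepsilon^5}.$$

### 3.3 Lower bounds for $\widehat f^K_{n,\varepsilon}$

**Theorem 2.** *Let $\nu(\mathbb R)=\infty$ and $K\ge1$. Put $\kappa=K+1$ if $G_{K+1}$ vanishes on $A(0)$, and $\kappa=K$ otherwise. The first case can occur only if $X$ is tangent to $S(\alpha,\theta)$ with $(\alpha,\theta)\in\mathcal E_{K+1}$.*

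*There exist positive constants $c,C,\varepsilon_0,\Delta_0,J_0$, depending on $X,K,\overline A,\Phi$, such that*
$$\|\nu_\Delta^K-\nu\|_{TV,\varepsilon}\ge c\,\Delta^\kappa\qquad\text{and}\qquad\ell_{p,\varepsilon}(\widehat f^K_{n,\varepsilon},f)\ge c\,\Delta^\kappa$$
*for all $p\ge1$, $n\ge K$, $\Delta\le\Delta_0$, $0<\varepsilon\le\varepsilon_0$ and $J\ge J_0$. If $\varepsilon$ and $J$ are chosen from the data within these ranges, the risk is at least $c\Delta^\kappa-C(n\Delta)^{-1/2}$.*

When $\overline A=\infty$, the case $\kappa=K+1$ occurs exactly when $\psi^{K+1}$ is a polynomial. If $\psi^{K+1}$ is not a polynomial, then $\kappa=K$ for all sufficiently large $\overline A$. For the estimator of [6], the exceptional processes can be listed.

**Theorem 3.** *The infinite activity pure jump processes for which $\psi^2$ is a polynomial are, up to replacing $X$ by $-X$, exactly those with one of the following exponents, where $c>0$:*

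1. $\psi(u)=-c\sqrt{-iu}$;
2. $\psi(u)=-c\sqrt{-iu}\,\sqrt{b+iu}$, *with* $b\ge0$;
3. $\psi(u)=-c\sqrt{a-iu}\,\sqrt{b_1+iu}\,\sqrt{b_2+iu}$, *with* $a,b_1,b_2\ge0$ *and* $ab_1b_2=0$.

*If $\psi(u)^2=Q(iu)$ and $Q^-=\max(-Q,0)$, the Lévy density is*
$$f(x)=\frac1\pi\int_{\{y:\ xy>0\}}e^{-xy}\sqrt{Q^-(y)}\,dy.\tag{10}$$

#### 3.3.1 Some remarks on Theorems 2 and 3

**Necessary sampling conditions.** Take $K=1$, $\Delta\to0$, and tuning parameters in the ranges of Theorem 2. The estimator can reach the rate $(n\Delta)^{-s/(2s+1)}$ only if $n\Delta^{3+1/s}=O(1)$ when $\kappa=1$, and only if $n\Delta^{5+2/s}=O(1)$ when $\kappa=2$.

The obstruction does not come from the wavelets. Let $g$ be the test function in the proof of Theorem 2. The sums of $g$ over the increments and over the jumps up to time $n\Delta$ have variances $O(n\Delta)$, while their means differ by at least $cn\Delta^{\kappa+1}$. So, if $n\Delta^5\to\infty$, a sample of large increments can be distinguished from a sample of large jumps, for every process covered by the theorem.

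**Relation to other works.** Small time expansions of the marginals are established under regularity conditions in [1, 10]. For subordinators, [1] expresses the coefficients as inverse transforms of powers of the exponent, as in (5). The vanishing of individual coefficients for stable laws can be read from the classical series. The special role of the index $1/2$ is also known in second order tail asymptotics [15].

The term *saturation* comes from approximation theory, as does the reduction of such a problem to the vanishing of a power of the generator [2]. The contribution of Proposition 1 and Theorem 3 is to determine, among all infinite activity pure jump processes, when this vanishing is possible. The existence part of Theorem 3 is an instance of Rogers' description of processes with completely monotone jumps [12, 16].

#### 3.3.2 Examples

**Gamma process.** It is not tangent to any stable law, so $\kappa=K$ for every $K$.

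**Inverse Gaussian process.** Let $f(x)=e^{-x}x^{-3/2}\mathbb 1_{x>0}$, with no drift. The process is tangent to $S(1/2,\pi/4)$. However, $\psi(u)^2=4\sqrt\pi\,\psi(u)-4\pi iu$, so $G_2=4\sqrt\pi f$ off the origin and $\kappa=1$ for $K=1$. Tangency alone is thus not sufficient for the faster order.

**Exceptional processes.** Case 1 of Theorem 3 is the $1/2$-stable subordinator. Case 2 consists of the Cauchy process and the centered-at-zero-location normal inverse Gaussian processes with extreme asymmetry parameter. Case 3 contains the spectrally positive $3/2$-stable process. It also contains, for $a=0$ and $b_1=b_2=3/2$, the non-stable process with triplet $(0,0,(1+x)x^{-5/2}\mathbb 1_{x>0}dx)$, which belongs to the class of [6].

## 4 The role of the threshold

### 4.1 Vanishing thresholds

The next result is non-asymptotic. For $H\ge1$, consider the condition
$$\lambda_\varepsilon>0,\qquad\frac{|b(\varepsilon)|}\varepsilon+\frac{\sigma^2(\varepsilon)}{\varepsilon^2}\le H\lambda_\varepsilon,\qquad\lambda_{r\varepsilon}\le Hr^{-1/H}\lambda_\varepsilon\quad\forall r\ge1.\tag{11}$$
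Write $\ell(\Delta)$ for the risk $\ell_{p,\varepsilon}(\widehat f^K_{n,\varepsilon},f)$ when the sampling step is $\Delta$. The values of $n\ge K$ and $p\ge1$ are arbitrary.

**Theorem 4.**

1. *There exist $c,\delta,R>0$, depending only on $K,H,\Phi$, with the following property. If $X$ and $\varepsilon\in(0,1)$ satisfy (11), and*
$$R\varepsilon\le\overline A,\qquad2^{-J}\le\delta\varepsilon,\qquad\lambda_\varepsilon\Delta\le\delta,\tag{12}$$
*then*
$$\max\{\ell(\Delta),\ell(2\Delta)\}\ge c\,\varepsilon^{1/p-1}\lambda_\varepsilon(\lambda_\varepsilon\Delta)^{K+1}.$$

2. *Let $X$ be tangent to $S(\alpha,\theta)$ with $(\alpha,\theta)\notin\mathcal E_{K+1}$. There exist $c,\delta,R>0$, depending on $X,K,\Phi$, such that $\varepsilon\le\delta$ and (12) imply*
$$\ell(\Delta)\ge c\,\varepsilon^{1/p-1}\lambda_\varepsilon(\lambda_\varepsilon\Delta)^K.$$

If $f(x)\asymp|x|^{-1-\alpha}$, then $\varepsilon^{1/p-1}\lambda_\varepsilon\asymp\|f\|_{L_{p,\varepsilon}}$ for small $\varepsilon$. For such processes, part 2 with $K=1$ shows that the term $\lambda_\varepsilon\Delta\|f\|_{L_{p,\varepsilon}}$ in Theorem 4 of [6] is really present in the risk. Part 1 shows that at most one further factor $\lambda_\varepsilon\Delta$ can be gained. These orders are attained.

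**Proposition 2.** *Let $\overline A<\infty$ and let $X$ be tangent to $S(\alpha,\theta)$. Assume that $\psi$ is smooth off the origin, with $|\psi^{(m)}(u)|\le C_m|u|^{\alpha-m}$ for $|u|\ge1$ and all $m\ge0$. Put $\kappa=K+1$ if $\psi^{K+1}$ is a polynomial, and $\kappa=K$ otherwise. Then, for $\Delta\le1$ and small $\varepsilon>0$, the measure $\nu^K_\Delta$ has a density $f_\Delta^K$ on $A(\varepsilon)$, and*
$$\|f^K_\Delta-f\|_{L_{p,\varepsilon}}\le C\,\varepsilon^{1/p-1}\lambda_\varepsilon(\lambda_\varepsilon\Delta)^\kappa.$$

Proposition 2 applies to every process of type $S(\alpha,\theta)$ and to those of Theorem 3. With a wavelet basis adapted to $A(\varepsilon)$, the risk converges to $\|f^K_\Delta-f\|_{L_{p,\varepsilon}}$ when $n\to\infty$ and then $J\to\infty$. Hence the exponents in Theorems 2 and 4 are sharp, and every element of $\mathcal E_{K+1}$ does occur as an exception.

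### 4.2 Fixed thresholds

In Theorem 2, the activity is infinite and $\varepsilon_0$ depends on the process. When $\overline A<\infty$, the total variation bound fails if either restriction is removed.

**Theorem 5.** *Let $\overline A<\infty$, $N\ge1$ and $\varepsilon\in[0,1)$. Let $f_0$ be a positive $C^\infty$ function on $[-\overline A,\overline A]$. There is a driftless finite variation Lévy process whose Lévy density equals $f_0$ on $A(\varepsilon)$, and such that*
$$\|\Delta^{-1}P_\Delta-\nu\|_{TV,\varepsilon}=O(\Delta^N)\quad\text{as }\Delta\to0.$$
*It is compound Poisson if $\varepsilon=0$, and it can be chosen with infinite activity if $\varepsilon>0$.*

### 4.3 Conclusion

The restriction of $f$ to a fixed bounded set does not determine the accuracy of the compound Poisson approximation there. As the set approaches the origin, infinite activity forces saturation, and only finitely many small time limits allow one extra order. We have not treated rough wavelets such as the Haar basis, and we do not know the best dependence on $H$ in Theorem 4.

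## 5 Proofs

Constants $c,C>0$ may change from one occurrence to the next. The Appendix contains the proofs of Lemmas 1 to 3, of Proposition 2, and of the following lemma.

**Lemma 4.** *Let $d,k\ge1$ be integers and $z\ne0$, with $z^k\in i^d\mathbb R$. If a Lévy exponent equals $zu^{d/k}$ for $u>0$, then it equals $-c(-iu)^{j/k}(iu)^{l/k}$ for some $c>0$ and $j,l\in\{0,\dots,k\}$ with $j+l=d$.*

### 5.1 Proof of Proposition 1

**Part 1.** Suppose that $G_{k+1}$ vanishes on the set as well. By (2), there are $u_n\to+\infty$ with $\operatorname{Re}\psi(u_n)\to-\infty$. Applying (8) to $k$ and $k+1$ gives
$$\frac{Q_{k+1}(iu_n)}{Q_k(iu_n)}=\psi(u_n)\big(1+O(|\psi(u_n)|^{-1})\big)=\psi(u_n)+O(1).$$
The polynomials are real, so $u\mapsto\operatorname{Re}\big(Q_{k+1}(iu)/Q_k(iu)\big)$ is an even rational function. It is unbounded along $(u_n)$, so it grows at least like $u^2$. This contradicts $\psi(u_n)=o(u_n^2)$.

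**Part 2.** By (8), $1+|\psi(u)|^k\asymp1+|Q_k(iu)|$. By (2), the degree $d$ of $Q_k$ therefore satisfies $0<d<2k$. Put $\alpha=d/k$ and let $q$ be the leading coefficient of $Q_k$. As $u\to+\infty$,
$$\psi(u)^k=q(iu)^d\big(1+O(u^{-1}+u^{-\alpha})\big).\tag{13}$$
The limit points of the bounded continuous function $\psi(u)/u^\alpha$ form a connected set of $k$-th roots of $qi^d$. So it converges to one such root $z$.

It follows that $t\psi(ut^{-1/\alpha})\to zu^\alpha$ as $t\to0$, for every $u>0$. By Lévy's continuity theorem, $t^{-1/\alpha}X_t$ converges in distribution, and Lemma 4 applies to the limit.

The pairs $(j,l)=(0,0)$ and $(k,k)$ are excluded because $0<d<2k$. If $(j,l)$ is $(k,0)$ or $(0,k)$, then $\alpha=1$ and $z$ is purely imaginary. In that case (13) gives $\psi(u)=zu+O(1)$, so that $\operatorname{Re}\psi$ is bounded, contrary to (2). ∎

### 5.2 Proof of Theorem 1

The first inequality is Jensen's inequality. For the second, let $k_0\in\{2,3,\dots,\infty\}$ be the smallest $k\ge2$ such that the even part of $G_k$ does not vanish on $\{0<|x|<a\}$.

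If $k_0<\infty$, choose $\varepsilon_0>0$ and an even $g\in C_c^\infty(\{\varepsilon_0<|x|<a\})$ with $\langle G_{k_0},g\rangle\ne0$. By (4),
$$\int_{\varepsilon_0}^ag'(\varepsilon)\Big(\frac{F_\Delta(\varepsilon)}\Delta-\lambda_\varepsilon\Big)d\varepsilon=\frac{\mathbb E[g(X_\Delta)]}\Delta-\int g\,d\nu=\frac{\Delta^{k_0-1}}{k_0!}\langle G_{k_0},g\rangle+O(\Delta^{k_0}).$$
This gives the lower bound $c\Delta^{k_0-1}$, which proves the theorem if $k_0\le3$. Assume from now on that $k_0\ge4$, so that (9) holds for $k=2,3$.

**The index.** The functions $\cos2\theta$ and $\cos3\theta$ have no common zero. Hence $|z|\asymp|\operatorname{Re}(z^2)|^{1/2}+|\operatorname{Re}(z^3)|^{1/3}$ on $\mathbb C$. The error terms in (9) contribute $O((1+|\psi|)^{2/3})$ to this expression and can be absorbed. We obtain
$$1+|\psi|\asymp1+|R_2|^{1/2}+|R_3|^{1/3}.$$
Thus $|\psi(u)|\asymp u^\alpha$ as $u\to+\infty$, where $\alpha=\max(\frac12\deg R_2,\frac13\deg R_3)$. By (2), $0<\alpha<2$. The degrees are even, so $\alpha\in\{2/3,1,4/3\}$.

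**The asymmetry.** Let $z$ be a limit point of $\psi(u)/u^\alpha$ as $u\to+\infty$. Then $z\ne0$ and $\operatorname{Re}z\le0$. For $2\le k<k_0$, (9) gives
$$\operatorname{Re}(z^k)=\lim_{u\to+\infty}u^{-k\alpha}R_k(u),\quad\text{which is zero unless }k\alpha\text{ is an even integer.}\tag{14}$$

- If $\alpha\in\{2/3,4/3\}$, then $\operatorname{Re}(z^2)=0$. So $z=-ce^{\pm i\pi/4}$, and (14) with $k=3$ determines $c$.
- If $\alpha=1$, then $\operatorname{Re}(z^3)=0$. So $z=-ce^{\pm i\pi/6}$ or $z=\pm ic$, and (14) with $k=2$ determines $c$.

In both cases there are finitely many limit points, so $\psi(u)/u^\alpha$ converges.

The limit $\pm ic$ is impossible. Indeed, for $\alpha=1$ we have $\deg R_3\le2$, and (9) gives
$$\operatorname{Re}\psi\cdot\big((\operatorname{Re}\psi)^2-3(\operatorname{Im}\psi)^2\big)=O(u^2).$$
If $z=\pm ic$, the second factor is equivalent to $-3c^2u^2$. Then $\operatorname{Re}\psi$ is bounded, contrary to (2). So $X$ is tangent to one of the laws in the statement.

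**The order.** If $\alpha\in\{2/3,4/3\}$, then $\operatorname{Re}(z^4)\ne0$ and $4\alpha$ is not an integer, so (14) forces $k_0=4$. If $\alpha=1$, then $\operatorname{Re}(z^5)\ne0$ and $5\alpha$ is odd, so $k_0\le5$. ∎

### 5.3 Proof of Theorem 2

The assertion on tangency is Proposition 1(2). By the definition of $\kappa$ and Proposition 1(1), there is $g\in C_c^\infty(A(0))$ with $\langle G_{\kappa+1},g\rangle\ne0$. Choose $\varepsilon_0>0$ such that $g$ is supported in $A(\varepsilon_0)$. Lemma 1 gives $|B_\Delta(g)|\ge c\Delta^\kappa$ for small $\Delta$, which proves the total variation bound.

By Lemma 2, we can choose $J_0$ such that, for $h=2^{-J}$ and all $J\ge J_0$:

- the functions $g_h$ are supported in a fixed compact subset $D$ of $A(\varepsilon_0)$ and are bounded in $C^{2K+6}$;
- $|\langle G_{\kappa+1},g_h\rangle|\ge\frac12|\langle G_{\kappa+1},g\rangle|$, by (3);
- (7) holds for every $\varepsilon\le\varepsilon_0$.

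If $\kappa=K+1$, we also have $\langle G_{K+1},g_h\rangle=0$, by mollification and (3). In either case, Lemma 1 gives $|B_\Delta(g_h)|\ge c\Delta^\kappa$ for $\Delta\le\Delta_0$, uniformly in $J\ge J_0$. The norms $\|g_h\|_{p'}$ are bounded uniformly in $J$ and $p$, so (7) gives the risk bound.

For data-driven parameters, put $\mu=\widehat\nu^K-\nu^K_\Delta$. Let $\overline\mu(x)=\mu((x,\infty))$ for $x>0$ and $\overline\mu(x)=\mu((-\infty,x))$ for $x<0$. An integration by parts gives
$$\sup_{J\ge J_0}\Big|\int g_h\,d\mu\Big|\le C\int_D|\overline\mu(x)|dx.$$
By (4), $F_{j\Delta}(\varepsilon_0)\le C\Delta$ for $j\le K$. So, for $x\in D$, the centered variable $\overline\mu(x)$ has variance at most $C/(n\Delta)$. The identity in (7) holds for every sample, and it yields
$$\mathbb E\Big[\inf_{J\ge J_0,\ \varepsilon\le\varepsilon_0}\|\widehat f^K_{n,\varepsilon}-f\|_{L_{p,\varepsilon}}\Big]\ge c\Delta^\kappa-C(n\Delta)^{-1/2}.\qquad∎$$

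### 5.4 Proof of Theorem 3

**Necessity.** Let $\psi(u)^2=Q(iu)$. The polynomial $Q$ is real, $Q(0)=0$, and $\deg Q\le3$ by (2). An infinite Lévy measure is not carried by a lattice, so $\operatorname{Re}\psi(u)<0$ for $u\ne0$. Thus $0$ is the only root of $Q$ on the imaginary axis. Let $m$ be its multiplicity and let $z_r$ be the other roots.

For real $u$, the number $1-iu/z_r$ avoids $(-\infty,0]$. By continuity,
$$\psi(u)=z\,u^{m/2}\prod_r\sqrt{1-iu/z_r},\qquad u>0,$$
for a constant $z\ne0$ with $z^2\in i^m\mathbb R$. As $t\to\infty$, $t\psi(ut^{-2/m})\to zu^{m/2}$, so Lemma 4 applies to $zu^{m/2}$. Sorting the roots by the sign of their real parts, we obtain
$$\psi(u)=-c\prod_{r=1}^j\sqrt{a_r-iu}\ \prod_{r=1}^l\sqrt{b_r+iu}.\tag{15}$$
Here each $a_r,b_r$ is zero or has positive real part, and at least one is zero. The non-real ones come in conjugate pairs, which also gives $c>0$.

Letting $u\to\infty$ and using Proposition 1(2), we find that $(j,l)$ is $(1,0)$, $(1,1)$ or $(1,2)$, up to replacing $X$ by $-X$. It remains to exclude
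$$\psi(u)=-c\sqrt{-iu}\,\sqrt{b+iu}\,\sqrt{\bar b+iu},\qquad\operatorname{Re}b>0,\ b\notin\mathbb R.$$

This function is holomorphic in the strip $0<\operatorname{Im}u<\operatorname{Re}b$ and continuous up to the real line. In the strip, $\operatorname{Re}\psi(u)\le-c'|u|^{3/2}$ for large $|u|$. Shifting the contour in the Fourier inversion formula, we see that the density of $X_1$ is $O(e^{yx})$ for every $y\in(0,\operatorname{Re}b)$. By [17, Theorem 25.17],
$$y^*:=\sup\Big\{y\ge0:\int_{x<-1}e^{-yx}\nu(dx)<\infty\Big\}\ge\operatorname{Re}b.$$
Formula (1) therefore defines a holomorphic square root of $Q(iu)$ in the strip $0<\operatorname{Im}u<y^*$. Since $Q(iu)$ has a simple zero at $u=ib$, we must have $y^*=\operatorname{Re}b$.

By Landau's theorem [19, Chapter II, Theorem 5b], the Laplace transform of a positive measure is singular at the real point of its line of convergence. The part of (1) coming from $x\ge-1$ is holomorphic in the upper half-plane, so $iy^*$ is a singular point of $\psi$. But $Q(iu)\ne0$ at $u=iy^*$, because $b$ is not real. Hence $\psi$ continues analytically to a neighborhood of this point, a contradiction.

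**Sufficiency.** Take one of the listed functions, written as in (15), and put
$$\Psi(z)=-c\prod_r\sqrt{a_r-z}\ \prod_r\sqrt{b_r+z}.$$
For $\operatorname{Im}z>0$, we have $\arg(a_r-z)\in[\arg z-\pi,0]$ and $\arg(b_r+z)\in[0,\arg z]$. Since $j,l\le2$, it follows that $\arg(-\Psi(z))\in[\arg z-\pi,\arg z]$, that is, $\operatorname{Im}(\Psi(z)/z)\ge0$.

The Nevanlinna representation [4, Chapter II] gives
$$\frac{\Psi(z)}z=\beta+\int\Big(\frac1{y-z}-\frac y{1+y^2}\Big)\mu(dy),\qquad\beta\in\mathbb R,\quad\int\frac{\mu(dy)}{1+y^2}<\infty.$$
There is no linear term because $\Psi(z)=o(|z|^2)$, and $\mu(\{0\})=0$ because $\Psi(0)=0$. As $\Psi^2=Q$, Stieltjes inversion yields $\mu(dy)=\sqrt{Q^-(y)}\,dy/(\pi|y|)$.

For $y\ne0$, we have
$$\frac{iu}{y-iu}=|y|\int_{xy>0}(e^{iux}-1)e^{-xy}dx.$$
Moreover, the two quantities
$$|y|\int_{xy>0}(x^2\wedge1)e^{-xy}dx\qquad\text{and}\qquad|y|\int_{xy>0,\,|x|\le1}xe^{-xy}dx-\frac y{1+y^2}$$
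are $O((1+y^2)^{-1})$. By Fubini's theorem, $\Psi(iu)$ has the form (1) with the density (10). Its real part is unbounded, so the activity is infinite. ∎

### 5.5 Proof of Theorem 4

**Rescaling.** Put $Y_t=X_{t/\lambda_\varepsilon}/\varepsilon$, $\tau=\lambda_\varepsilon\Delta$ and $h=2^{-J}/\varepsilon$. The exponent of $Y$ is $\phi(u)=\psi(u/\varepsilon)/\lambda_\varepsilon$. We mark the objects attached to an exponent $\phi$ by a superscript.

Let $g\in C_c^\infty(\{1<|x|<R-1\})$. The projection of $g(\cdot/\varepsilon)$ at resolution $2^{-J}$ is $g_h(\cdot/\varepsilon)$. Under (12), with $\delta$ small in terms of $g$ and $\Phi$, inequality (7) gives
$$\ell(\Delta)\ge c_g\,\varepsilon^{1/p-1}\lambda_\varepsilon\,|B^\phi_\tau(g_h)|.\tag{16}$$

**Part 1.** Under (11), $Y_1$ is the sum of three terms:

- a constant bounded by $H$;
- a centered variable with variance at most $H$;
- a compound Poisson variable of intensity one, whose jumps exceed $r$ in absolute value with probability at most $Hr^{-1/H}$.

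These laws form a tight family. Let $\mathcal K$ be the set of exponents of the laws in its weak closure, which may have a Gaussian part. By [17, Lemma 7.7 and Theorem 8.7], $\mathcal K$ is compact for locally uniform convergence, and every $\phi\in\mathcal K$ satisfies
$$|\phi(u)|\le C_H(1+u^2),\qquad\nu^\phi(|x|\ge1)\ge1.\tag{17}$$

Put $k=K+1$. We claim that, for $\phi\in\mathcal K$, the distributions $G_k^\phi$ and $G_{k+1}^\phi$ are not both supported in $[-1,1]$.

Suppose that they are. By the Paley–Wiener–Schwartz theorem [11, Theorem 7.3.1], $\phi^k$ and $\phi^{k+1}$ extend to entire functions $U$ and $V$, with $|V(z)|\le C(1+|z|)^Ne^{|\operatorname{Im}z|}$ for some $N$. Since $U^{k+1}=V^k$, the meromorphic function $W=V/U$ satisfies $W^{k+1}=V$. It is therefore entire. It equals $\phi$ on $\mathbb R$, and
$$|W(z)|\le C(1+|z|)^Ne^{|\operatorname{Im}z|/(k+1)}.$$
By the same theorem, $G_1^\phi$ is supported in $\{|x|\le1/(k+1)\}$. This contradicts (17) and proves the claim.

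For a test function $g$, the map $\phi\mapsto\langle G^\phi_k,g\rangle$ is continuous on $\mathcal K$, by (5), (17) and dominated convergence. The same holds for $k+1$. By compactness, there is a finite set $\mathcal G\subset C_c^\infty(\{|x|>1\})$ such that
$$\inf_{\phi\in\mathcal K}\ \max_{g\in\mathcal G}\big(|\langle G^\phi_{K+1},g\rangle|+|\langle G^\phi_{K+2},g\rangle|\big)>0.$$
Choose $R$ so that these functions are supported in $\{|x|<R-1\}$.

Now let $\phi$ be the exponent of $Y$, and let $g$ attain the maximum. By (3) and Lemmas 1 and 2, for $h\le\delta$ and $t>0$,
$$B^\phi_t(g_h)=\beta_1t^K+\beta_2t^{K+1}+O(t^{K+2}),\qquad|\beta_1|+|\beta_2|\ge c,$$
with constants depending only on $K,H,\Phi$. The vectors $(1,1)$ and $(2^K,2^{K+1})$ are linearly independent. Hence, for $\tau\le\delta$ with $\delta$ small,
$$|B^\phi_\tau(g_h)|+|B^\phi_{2\tau}(g_h)|\ge c\big(|\beta_1|\tau^K+|\beta_2|\tau^{K+1}\big)-C\tau^{K+2}\ge c\,\tau^{K+1}.$$
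We conclude by (16).

**Part 2.** As $\varepsilon\to0$, $\phi$ converges locally uniformly to an exponent $\phi_0$ of type $S(\alpha,\theta)$. Apply Proposition 1(2) to the process with exponent $\phi_0$. Since $(\alpha,\theta)\notin\mathcal E_{K+1}$, the distribution $G_{K+1}^{\phi_0}$ is not supported at the origin. It is homogeneous, so $\langle G^{\phi_0}_{K+1},g\rangle\ne0$ for some $g\in C_c^\infty(\{|x|>1\})$.

By (3), (5) and Lemma 2, $|\langle G^\phi_{K+1},g_h\rangle|\ge c$ for small $\varepsilon$ and $h$. Lemma 1 then gives $|B^\phi_\tau(g_h)|\ge c\tau^K$ for small $\tau$, and (16) applies. ∎

### 5.6 Proof of Theorem 5

We add distant jumps, arranged so that $k$ of them can return to $A(\varepsilon)$ and cancel the $k$-th term of the expansion.

**Preliminaries.** Extend $f_0$ to a function in $C_b^\infty(\mathbb R)$ with positive infimum, and put $I=[-\overline A-1,\overline A+1]$. If $\varepsilon=0$, let $M=0$. Otherwise, let $M$ be a symmetric finite variation Lévy process with infinite activity, whose Lévy density is supported in $\{|x|\le\varepsilon/(N+1)\}$. Denote its generator by $\mathcal M$. Then
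$$\mathbb P(|M_t|>\varepsilon)=O(t^{N+1}).\tag{18}$$
To see this for $\varepsilon>0$, take $g\in C_b^\infty$ with $g\ge\mathbb 1_{|x|>\varepsilon}$, vanishing near $\{|x|\le N\varepsilon/(N+1)\}$. Then $\mathcal M^kg(0)=0$ for $k\le N$, and (4) applies.

For large $\lambda$, we shall construct a bounded function $z\ge0$ with $\int z=\lambda$ and
$$z^{\star k}=r_k:=k(\lambda-\mathcal M)^{k-1}f_0\quad\text{on }I,\qquad1\le k\le N.\tag{19}$$

**Construction of $z$.** Let $\varphi(x)=me^{-mx}(1-e^{-m})^{-1}\mathbb 1_{[0,1]}(x)$. For $g\in C_b^\infty$, define
$$Tg=(1-e^{-m})\sum_{i\ge0}e^{-mi}(g+g'/m)(\cdot-i).$$
Since $\varphi+\varphi'/m=(\delta_0-e^{-m}\delta_1)/(1-e^{-m})$, we have $\varphi\star Tg=g$. The function $T^jf_0$ is an average of translates of $(1+m^{-1}\frac d{dx})^jf_0$. We can therefore fix $m$ so large that $\inf T^jf_0>0$ for all $j<N$.

Fix a nonnegative $\zeta\in C_c^\infty$ equal to one on $I+[-N,0]$. We look for $z$ of the form
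$$z(x)=\frac\lambda2\varphi(x+L)+\sum_{k=1}^N(\zeta w_k)(x-(k-1)L)+\lambda'\varphi(x-NL),\qquad w_k\in C_b^\infty.$$
Assign to these pieces the levels $-1$, $k-1$ and $N$, respectively. Take $L$ so large that a convolution of at most $N$ pieces vanishes on $I$ unless their levels add up to zero.

Consider a convolution of $k\le N$ pieces with total level zero. It cannot contain the last piece, so it contains at least one factor $\zeta w_i$. If it contains exactly one, then $i=k$. If it contains several, then all of them have $i<k$. Hence, on $I$,
$$z^{\star k}=k(\lambda/2)^{k-1}\varphi^{\star(k-1)}\star w_k+e_k.$$
Here $e_1=0$. For $k\ge2$, the function $e_k\in C_c^\infty$ is a finite sum of convolutions of $\varphi$ and $\zeta w_1,\dots,\zeta w_{k-1}$, with coefficients $O(\lambda^{k-2})$.

So (19) holds if we define recursively
$$w_k=k^{-1}(\lambda/2)^{1-k}\,T^{k-1}(r_k-e_k).$$
By induction, $w_k=2^{k-1}T^{k-1}f_0+O(1/\lambda)$ in every $C^r$ norm as $\lambda\to\infty$. Fix $\lambda$ so large that all $w_k$ are positive and $\lambda':=\lambda/2-\sum_k\int\zeta w_k\ge0$. Then $z\ge0$ and $\int z=\lambda$.

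**Conclusion.** Let $Z$ be a compound Poisson process with Lévy density $z$, independent of $M$, and put $X=M+Z$. On $A(\varepsilon)$, the Lévy density of $X$ is $r_1=f_0$.

The law of $Z_t$ is $e^{-\lambda t}\delta_0+q_t(x)dx$, where $q_t=e^{-\lambda t}\sum_{k\ge1}t^kz^{\star k}/k!$. Since $\|z^{\star k}\|_\infty\le\lambda^{k-1}\|z\|_\infty$, equation (19) gives, uniformly on $I$,
$$q_t=t\,v_t+O(t^{N+1}),\qquad v_t=\sum_{i<N}\frac{(-t\mathcal M)^if_0}{i!}.$$
By (4), $\mathbb E[v_t(x+M_t)]=f_0(x)+O(t^N)$ uniformly in $x$. By (18) and the symmetry of $M$, it follows that
$$\mathbb E[q_t(x-M_t)]=tf_0(x)+O(t^{N+1})$$
uniformly on $A(\varepsilon)$. The remaining part of $P_t$ is $e^{-\lambda t}$ times the law of $M_t$. By (18), it gives mass $O(t^{N+1})$ to $A(\varepsilon)$. ∎

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $\Theta(w)=\sum_{j=1}^Kc_j(e^{jw}-1)$. Then $\Theta'(w)=1-(1-e^w)^K$, so
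$$\Theta(w)=w+(-1)^{K+1}\Big(\frac{w^{K+1}}{K+1}+\frac{Kw^{K+2}}{2(K+2)}\Big)+O(w^{K+3}).\tag{20}$$
Apply (4) with $x=0$, $N=K+2$ and $t=j\Delta$, and sum with the weights $c_j$. For $1\le k\le K+2$, the coefficient of $\Delta^k\langle G_k,g\rangle$ is the coefficient of $w^k$ in (20). The term $k=0$ vanishes, and $\langle G_1,g\rangle=\int g\,d\nu$. The remainder is bounded by means of (3). ∎

### 6.2 Proof of Lemma 2

The assertion on supports holds because $\Phi$ is compactly supported.

Put $r=2K+6$. The projection kernel reproduces polynomials of degree at most $r$ [13, Chapter 2, Theorem 4]. Let $\pi_x$ be the Taylor polynomial of $g$ of degree $r$ at $x$. For $i\le r$, the number $(g_h-g)^{(i)}(x)$ is then the $i$-th derivative at $x$ of the projection of $g-\pi_x$. Only a bounded number of translates contribute, and $g-\pi_x=O(h^{r+1})$ on their supports. Hence $(g_h-g)^{(i)}(x)=O(h^{r+1-i})$, uniformly in $x$.

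Under the assumptions of (7), $g_h$ is a finite combination of interior functions. The identity in (7) follows by orthogonality. The inequality follows from Hölder's and Jensen's inequalities. ∎

### 6.3 Proof of Lemma 3

Take a real even $\chi\in C_c^\infty((-a,a))$ with $\chi(0)=1$. Write $\chi(x)=\int e^{ivx}w(v)dv$, so that $\int w=1$. By (5),
$$I_k(u):=\langle G_k,\chi e^{iu\,\cdot}\rangle=\int\psi(u+v)^kw(v)dv.$$
Under the first hypothesis, $\chi G_k$ is a real distribution supported at the origin, so $I_k(u)=Q_k(iu)$ for a real polynomial $Q_k$. Under the second, the even part of $\chi G_k$ is supported at the origin, so $\operatorname{Re}I_k$ is an even polynomial. It remains to show that $I_k(u)=\psi(u)^k+O(\omega^{k-1})$, where $\omega=1+|\psi(u)|$.

By (1),
$$D(v):=\psi(u+v)-\psi(u)=\psi(v)+\int(e^{iux}-1)(e^{ivx}-1)\nu(dx).$$
Since $\int|e^{iux}-1|^2\nu(dx)=-2\operatorname{Re}\psi(u)$, the Cauchy–Schwarz inequality and (3) give
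$$|D(v)|\le C(1+v^2)\,\omega^{1/2}.$$
The average of $D$ is smaller. Indeed, $|\chi(x)-1|\le C(x^2\wedge1)$, so that, uniformly in $u$,
$$\int D(v)w(v)dv=\int\psi(v)w(v)dv+\int(e^{iux}-1)(\chi(x)-1)\nu(dx)=O(1).$$
Expand $(\psi(u)+D(v))^k$ and integrate against $w$. The term linear in $D$ is $O(\omega^{k-1})$. The term of degree $j\ge2$ is $O(\omega^{k-j/2})=O(\omega^{k-1})$. ∎

### 6.4 Proof of Lemma 4

Put $\alpha=d/k$ and write $z=-ce^{-i\theta}$ with $c>0$ and $|\theta|\le\pi/2$. Define $j=d/2+k\theta/\pi$ and $l=d-j$. The condition $z^k\in i^d\mathbb R$ says that $j$ is an integer, and (6) says that $0\le j,l\le k$. Finally, $(-iu)^{j/k}(iu)^{l/k}=u^\alpha e^{-i\theta}$ for $u>0$. Negative $u$ follow by conjugation. ∎

### 6.5 Proof of Proposition 2

Let $\rho(w)=\Theta(w)-w$ if $\kappa=K$. If $\kappa=K+1$, subtract in addition the term of degree $K+1$ in (20). In the latter case $G_{K+1}$ is supported at the origin. So, in both cases, $\Delta(\nu_\Delta^K-\nu)$ coincides off the origin with the distribution whose Fourier transform is $\rho(\Delta\psi)$.

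By tangency, and because $\operatorname{Re}\psi(u)<0$ for $u\ne0$, the values $\psi(u)$ with $|u|\ge1$ lie in a sector $\{\operatorname{Re}w\le-c|w|\}$ and satisfy $|\psi(u)|\asymp|u|^\alpha$.

The function $\rho$ vanishes to order $\kappa+1$ at zero. It is the sum of a polynomial of degree at most $\kappa$ and a combination of the exponentials $e^{jw}$, $1\le j\le K$. Therefore $|w^i\rho^{(i)}(w)|\le C_i|w|^{\kappa+1}$ in the sector, for every $i\ge0$. With $\beta=\alpha(\kappa+1)$, the chain rule gives
$$\Big|\frac{d^m}{du^m}\rho(\Delta\psi(u))\Big|\le C_m\Delta^{\kappa+1}|u|^{\beta-m},\qquad|u|\ge1.$$
We also have $|\rho(\Delta\psi(u))|\le C\Delta^{\kappa+1}$ for $|u|\le2$.

Use a smooth dyadic partition of unity in $u$. The piece supported in $\{|u|\le2\}$ has an inverse Fourier transform bounded by $C\Delta^{\kappa+1}$. By integration by parts, the piece at $|u|\asymp2^i$ has an inverse Fourier transform bounded by
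$$C_m\Delta^{\kappa+1}2^{i(\beta+1)}(1+2^i|x|)^{-m}.$$
Summing over $i$ with $m>\beta+1$, we see that $\nu_\Delta^K$ has a density off the origin, and
$$|f^K_\Delta(x)-f(x)|\le C\Delta^\kappa\big(1+|x|^{-1-\alpha(\kappa+1)}\big)\quad\text{for almost every }x.$$
The result follows by integrating over $A(\varepsilon)$ and using $\lambda_\varepsilon\asymp\varepsilon^{-\alpha}$. ∎
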